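# Batch Size vs. Fan-Out Size: Lower Bounds on the Iteration-to-Accuracy of Mini-Batch GNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zheng, Su and Wu (2026) compare full-graph and mini-batch training of graph neural networks (GNNs) through the batch size $b$ and the fan-out size $\beta$. We ask how good a guarantee in these parameters can be, over all architectures and optimizers. We study one-hop sampling with categorical features, on $n=d^k$ training nodes of degree $d$ whose classes are $\alpha$-separated in the full graph. There are three results. 1) Whether mini-batches can distinguish two training sets depends on $(b,\beta)$ only through the product $b\beta$. 2) For $\beta\le d/2$ and $b\beta\ge1/\alpha$, the worst-case number of iterations needed to reach accuracy $3/4$ is $\exp(\tilde\Omega(H^{k/(k+2)}))$, where

$$H=\frac1{\alpha^2b\beta}+\frac1{\alpha\sqrt\beta}.$$

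Once $b\beta$ exceeds $1/\alpha$ by a logarithmic factor, $\exp(\tilde O(H+1))$ iterations suffice. 3) For $\alpha=1/d$ and fixed $k$, learning is impossible below a threshold value of $b\beta$, which lies between $d^{1-1/(k+1)-o(1)}$ and $d^{1-1/(k+9)}$. The last bound rests on a dimension-free theorem about multidimensional Prouhet–Tarry–Escott systems.

## 1 Introduction

A mini-batch GNN step draws $b$ training nodes and $\beta$ neighbors of each (Hamilton et al., 2017). At the largest values of $b$ and $\beta$ it becomes a full-graph step. Liu et al. (2026) study the range in between. They report that the two parameters act non-isotropically and that tuned mini-batch training is competitive with full-graph training. They also propose *iteration-to-accuracy* as a hardware-independent measure of cost.

**Existing Gaps.** The cross-entropy bound of Liu et al. is polynomial and scales as $\alpha^{-2}b^{-1}\beta^{-5/2}$. It controls the loss on the sampled graph, and assumes that the classes are still $\alpha$-separated after sampling. Iteration-to-accuracy, which is evaluated with full neighborhoods, is studied only in experiments, and no lower bound is given. This leaves a question: *if the full graph separates the classes, what is the best iteration-to-accuracy that can be guaranteed at $(b,\beta)$, and how far can one parameter replace the other?*

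**Challenges.** Lower bounds for independent samples do not answer this question. First, a batch is drawn without replacement, and the resulting correlations can reduce the number of iterations by an exponential factor. Second, a hard instance must be a graph of limited size, so moments must be matched with small integer weights. Third, to show that such an instance is nearly optimal, one must rule out constructions over arbitrarily large feature alphabets.

**Contribution.**

▷ We characterize the information in a mini-batch. Its distribution determines the moments of the neighborhood histograms up to degree $b\beta$, and nothing else (Theorem 1).

▷ We prove lower and upper bounds on the minimax iteration-to-accuracy (Theorem 2). They identify a critical batch size $b^*=1/(\alpha\sqrt\beta)$. The lower bound holds even when every batch contains all training nodes.

▷ We construct polynomial-size graphs on which no number of iterations suffices, and prove that they are nearly optimal (Theorems 3 and 4).

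## 2 Preliminaries

**Graph.** There are $n$ training nodes, each with $d$ neighbors and a label $y_i\in\{\pm1\}$. Each neighbor has a one-hot feature from an alphabet $[r]$. Let $\mathbf x_i\in\mathbb Z_{\ge0}^r$ be the histogram of the features around node $i$, so that $\mathbf x_i/d$ is its mean aggregation. A *training set* $\mathcal G$ is the multiset of pairs $(\mathbf x_i,y_i)$. It is *$\alpha$-separated* if

$$\|\mathbf x_i/d-\mathbf x_j/d\|\ge\alpha\qquad\text{whenever }y_i\ne y_j.$$

This is the mean-aggregation form of the full-graph Assumption D.1 of Liu et al. If the labels are a function of the histograms, it holds with $\alpha=1/d$.

**Mini-batches.** A *record* of node $i$ is the pair $(y_i,\mathbf z)$, where $\mathbf z$ is the histogram of a uniform $\beta$-subset of its neighbors. A *batch* consists of records of $b$ distinct, uniformly chosen nodes in random order. Neighbor samples are independent across nodes, and batches are independent across iterations.

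**GNN model.** A *learner* knows the parameters, reads $T$ batches, and outputs a classifier $f$ on histograms. It may be randomized and has unlimited computation. Its *accuracy* is the fraction of nodes with $f(\mathbf x_i)=y_i$. Equivalently, it is tested with full neighborhoods on a copy of the training graph.

Our hard graphs are disjoint unions of stars whose centers share one feature. On these graphs, a sampled one-hop block without node identifiers contains exactly the information in the records. The lower bounds therefore cover one-layer GCN, GraphSAGE and GAT, with any width, readout, loss and optimizer. They do not cover methods that track nodes across iterations, such as historical embeddings, which Liu et al. also set aside.

Expressivity is not an obstacle. Some linear functional is injective on the distinct histograms, and a piecewise linear function of it interpolates the labels. Biases are available because the entries of $\mathbf x/d$ sum to one. Hence a one-layer ReLU GNN with output weights $\pm1$ fits every separated training set.

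**Conventions.** Write $\ell=\ln d$. Except in Theorem 1, we assume

$$n=d^k\ \text{ for an integer }2\le k\le\ell,\qquad 2k+2\le r\le n,\qquad 1/d\le\alpha\le1,$$

and that $d$ exceeds an absolute constant. In particular $\ln n\le\ell^2$. A tilde hides powers of $\ell$. The norm $\|\cdot\|$ is Euclidean, and polynomial degrees are total degrees.

## 3 Iteration-to-Accuracy

We first describe what a batch reveals (Sec. 3.1), and then how many batches are needed (Sec. 3.2).

### 3.1 Problem Setup

**Definition 1.** The *minimax iteration-to-accuracy* $T^*(b,\beta)$ is the least $T\ge1$ for which some learner has expected accuracy at least $3/4$ on every $\alpha$-separated training set. It is $\infty$ if there is no such $T$.

A full-graph batch reveals the training set, so $T^*(n,d)=1$.

**Theorem 1** (Information in a Mini-batch). *Let $n,d,r$ be arbitrary, $1\le b\le n$ and $1\le\beta\le d$. Two training sets of size $n$ have the same batch distribution if and only if*

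$$\sum_{i:\,y_i=y}q(\mathbf x_i)=\sum_{i:\,y'_i=y}q(\mathbf x'_i)$$

*for both labels $y$ and all polynomials $q$ of degree at most $b\beta$.*

The proof is in Appendix B. As an example, take $d=6$ and two features. Let three positive nodes have $0,4,5$ neighbors with the first feature, and three negative nodes have $1,2,6$. These triples have equal sums and equal sums of squares, but different sums of cubes. Reversing the labels is therefore undetectable at $(b,\beta)=(2,1)$ and $(1,2)$, and detectable at $(3,1)$ and $(1,3)$.

### 3.2 Iteration Results

**Theorem 2** (Minimax Iteration-to-Accuracy). *Let $H=\dfrac1{\alpha^2b\beta}+\dfrac1{\alpha\sqrt\beta}$.*

*(a) If $\beta\le d/2$ and $b\beta\ge1/\alpha$, then $\ln T^*(b,\beta)\ge \ell^{-15}H^{k/(k+2)}-1$.*

*(b) If $b\beta\ge24\alpha^{-1}\ln n$, then $\ln T^*(b,\beta)=O\big((H+1)\ln^2n\big)$.*

The proofs are in Appendices C and D.

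*Remark 3.1.* In these ranges $H\le2d$. For $k=\lfloor\ln d\rfloor$ this gives $H^{2/(k+2)}=O(1)$. Thus, when both parts apply and $H\ge\ell^{16}$,

$$\ln T^*(b,\beta)=\tilde\Theta\Big(\frac1{\alpha^2b\beta}+\frac1{\alpha\sqrt\beta}\Big).$$

*Remark 3.2.* Small graphs are already hard. Take $n=d^2$ and $\alpha=1/d$, and let every batch contain all training nodes and half of every neighborhood. Then $T^*=\exp(\tilde\Omega(d^{1/4}))$. Also, an epoch of a reshuffling data loader is distributed as one batch with $b=n$. Part (a) with $b=n$ therefore bounds the number of epochs of such a loader, whatever its batch size.

**Answering our research question.** Full-graph separation does not imply an iteration-to-accuracy bound polynomial in $n$ and $1/\alpha$. At every batch size, such a bound requires $\beta\ge\min\{d/2,\tilde\Omega(\alpha^{-2})\}$. This follows from part (a) at $b=n$, since $T^*$ is non-increasing in $b$.

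**Obs. 1: The two parameters are interchangeable up to a critical batch size.** Put $b^*=1/(\alpha\sqrt\beta)$, so that $H=b^{*2}/b+b^*$. For $b\le b^*$, the product $b\beta$ determines $H$ up to a factor of two. For $b\ge b^*$, the fan-out alone does.

In the setting of Remark 3.1, large batches thus reduce $\ln T^*$ from about $b^{*2}$ to about $b^*$. This gain comes from sampling nodes without replacement. A batch drawn with replacement is just $b$ batches of size one, and saves at most a factor $b$ in iterations.

**Implication under a memory budget.** Fix $M=b\beta\le\alpha^{-2}$. All splits with $\beta\ge\alpha^2M^2$ have the same $H$ up to a factor of two. Below this fan-out, $H$ grows like $\beta^{-1/2}$.

## 4 When No Number of Iterations Suffices

We now locate the value of $b\beta$ below which $T^*$ is infinite.

### 4.1 Problem Setup

**Definition 2.** A *null design of strength $A$* is a nonzero function $c:\{0,\dots,d\}^r\to\mathbb Z$ such that $\sum_{\mathbf x}c(\mathbf x)q(\mathbf x)=0$ for every polynomial $q$ of degree at most $A$. Its *size* is $\sum_{\mathbf x}|c(\mathbf x)|$.

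These are the solutions of the multidimensional Prouhet–Tarry–Escott problem in a box. Suppose two distinct training sets have the same batch distribution. By Theorem 1, subtracting their histogram multiplicities for a suitable label gives a null design of strength $b\beta$ and size at most $2n$.

### 4.2 Threshold Results

**Theorem 3** (Learnability Threshold).

*(a) If $b\beta\le\ell^{-3}\alpha^{-k/(k+1)}$, then $T^*(b,\beta)=\infty$.*

*(b) Fix $k$ and let $d\ge d_0(k)$. If $b\beta\ge d^{1-1/(k+9)}$, then distinct training sets have distinct batch distributions, and $T^*(b,\beta)<\infty$ for every $\alpha$.*

Part (a) is proved in Appendix C. Part (b) follows from the next theorem, which is proved in Appendix E.

**Theorem 4** (Dimension-Free Bound for Null Designs). *Fix $k$ and let $d\ge d_0(k)$. In every dimension $r$, a null design of size at most $2d^k$ has strength less than $d^{1-1/(k+9)}$.*

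*Remark 4.1.* Counting in dimension $k$ gives designs of size at most $d^k$ and strength $d^{1-1/(k+1)-o(1)}$ (Lemma C.1). Hence, for fixed small $\epsilon$ and large $d$, the smallest null design of strength $d^{1-\epsilon}$, over all dimensions, has size $d^{1/\epsilon+O(1)}$. The constant in the $O(1)$ is absolute.

*Remark 4.2.* Minimizing the usual loss fails at every batch size when $\beta\le\ell^{-3}\alpha^{-k/(k+1)}$. Take the graph of Appendix C with $A=\beta$. Outside a padding set of at most $n/4$ nodes, the labels are balanced and independent of the sampled histogram. Every predictor based on a node's sampled neighbors then has expected cross-entropy at least $\frac34\ln2$, while the full-graph loss has infimum zero.

This does not contradict Theorem 2 of Liu et al., which assumes Gaussian features and separation after sampling. It shows that no version of that theorem holds for categorical features and resampled neighborhoods under full-graph separation alone.

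**Obs. 2: Polynomial-size graphs can require almost $d$ sampled edges per batch.** For $\alpha=1/d$ and $n=d^k$, the threshold exponent for $b\beta$ is $1-1/k+O(1/k^2)$. An alphabet of size $2k+2$ attains it, and no larger alphabet improves the $1/k$ term.

## 5 Related Work

Bajaj et al. (2024) compare the two training paradigms empirically, and Liu et al. (2026) add upper bounds in $b$ and $\beta$. Cong et al. (2021) analyze the bias and variance of sampled gradients, and Niu et al. (2025) show that sampling changes the infinite-width limit. These works concern particular training procedures.

The closest statistical results are on populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). In our notation, their Wasserstein rate is $\max\{1/\beta,1/\sqrt{\beta\ln T}\}$ in the ranges they treat. This is the analogue of our case $b=1$ for an infinite population, and our moment matching follows that line of work. The dependence on $b$ and on the graph size does not arise there. The tail estimate in Lemma C.3 is the argument of Han and Niles-Weed (2024) for permutation mixtures, which we reproduce for completeness. Combining it with Newton's identities makes two different permutation mixtures exponentially close. Appendix D uses the Poisson estimator (Beskos et al., 2006).

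For null designs in a fixed dimension $m$, the largest strength is $d^{m/(m+1)}$ up to logarithms. See Borwein et al. (1999) for $m=1$, Kós et al. (2009) for $m=2$, and Zhong and Zhang (2024) in general. Lemma C.1 is the standard counting argument from this literature. We also use the method of polynomials with a peak value (Krasikov and Roditty, 1997). The bound of Zhong and Zhang is $m^{3m/2}d^{m/(m+1)}$, which is trivial once $m\ge\sqrt{\ln d}$. Theorem 4 replaces the dimension by the exponent of the size, and its new ingredient is Lemma E.2. Lemma E.1 is a standard halving argument, related to the bound of Frankl and Pach (1983) for set systems. Isolating a point by a random linear functional goes back to Mulmuley et al. (1987).

## 6 Conclusion

The product $b\beta$ decides what mini-batch training can identify. The cost of learning also depends on this product up to a critical batch size, and beyond it on the fan-out alone. These are worst-case statements, and they are compatible with small fan-outs performing well on benchmarks.

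Some gaps remain. Our upper bound ignores computation. For fixed $k$, Theorem 2 leaves the exponent of $H$ between $k/(k+2)$ and $1$, and it gives no upper bound for $b\beta<24\alpha^{-1}\ln n$. Theorem 3 leaves the additive constant between $1$ and $9$.

## A Notations

For a family $K_1,\dots,K_\nu$ of distributions on a finite set, we use the following notation. Primes refer to a second family of the same size.

| Symbol | Meaning |
|---|---|
| $\Pi_j$ | average of $K_{i_1}\otimes\dots\otimes K_{i_j}$ over tuples of distinct indices |
| $\Sigma_j$ | $\frac1\nu\sum_iK_i^{\otimes j}$ |
| $\pi_j$ | $\lVert\Pi_j-\Pi'_j\rVert_1$ |
| $\sigma_j$ | $\lVert\Sigma_j-\Sigma'_j\rVert_1$ |
| $(x)_t$ | $x(x-1)\cdots(x-t+1)$ |

If $K_i$ is the record law of node $i$, then $\Pi_b$ is the batch law and $\Sigma_j$ is the law of $j$ independent records of one random node. By marginalization, $\pi_j$ and $\sigma_j$ are non-decreasing in $j$.

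## B Proof of the Information Theorem

**Lemma B.1.** *For $1\le j\le\nu$, we have $(4\nu)^{-j}\sigma_j\le\pi_j\le(4\nu)^j\sigma_j$.*

**Proof of Theorem 1.** By Lemma B.1, the batch laws agree exactly when $\Sigma_b=\Sigma_b'$. A node with histogram $\mathbf x$ produces the sample $\mathbf z$ with probability

$$K_{\mathbf x}(\mathbf z)=\binom d\beta^{-1}\prod_a\binom{x_a}{z_a},$$

which is a polynomial of degree $\beta$ in $\mathbf x$. As functions on histograms, these polynomials span all polynomials of degree at most $\beta$. Indeed, for $t=\sum_at_a\le\beta$,

$$\sum_{\mathbf z}K_{\mathbf x}(\mathbf z)\prod_a\binom{z_a}{t_a}=\frac{(\beta)_t}{(d)_t}\prod_a\binom{x_a}{t_a}.$$

Their $b$-fold products therefore span exactly the polynomials of degree at most $b\beta$. Up to the factor $1/n$, the entries of $\Sigma_b$ are the sums of these products over the nodes with a given label. ∎

## C Proof of the Lower Bounds

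### C.1 The hard graphs

Let $A\ge1$ be an integer with

$$A^{1+1/k}\le\frac1{\alpha\ell^3}.\tag{1}$$

Put $D=\lceil6\ell A^{1+1/k}\rceil$, $g=\lceil\alpha d\rceil$, $W=gD$ and $N=\lfloor d/(2k)\rfloor$. Since $D\le7\ell A^{1+1/k}$, $g\le2\alpha d$ and $N\ge d/(3\ell)$,

$$W/N\le42\,\ell^2\alpha A^{1+1/k}\le1/2.\tag{2}$$

In particular $D\le d/8$ and $D^k\le n/4$.

**Lemma C.1.** *There are disjoint nonempty sets $P^+,P^-\subseteq\{0,\dots,D-1\}^k$ on which every polynomial of degree at most $A$ has equal sums. In particular $|P^+|=|P^-|$.*

To $\mathbf u\in P^+\cup P^-$ assign the histogram whose nonzero entries are

$$x_a=N-gu_a,\quad x_{k+a}=N-g(D-u_a)\quad(1\le a\le k),\qquad x_{2k+1}=d-k(2N-W).$$

This map is affine, and its first $2k$ coordinates lie in $[N-W,N]$. Distinct points give histograms at distance at least $g\ge\alpha d$.

Take $\lfloor n/(2|P^+|)\rfloor$ nodes with each histogram. This gives two *groups* of a common size $\nu\in[3n/8,n/2]$. The remaining nodes are *padding*: they have label $+1$, and all their neighbors have feature $2k+2$. In $\mathcal G^+$ the group from $P^\pm$ has label $\pm1$, and in $\mathcal G^-$ these two labels are exchanged. Both training sets are $\alpha$-separated.

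The accuracies of any classifier on $\mathcal G^+$ and $\mathcal G^-$ sum to at most $5/4$. Expected accuracy $3/4$ on both therefore requires total variation distance at least $1/4$ between the two laws of the $T$ batches.

For the rest of this appendix, $\pi_j$ and $\sigma_j$ compare the families of laws $K_{\mathbf x}$ of the two groups. Reveal which records of a batch come from padding. The sequence of labels and padding marks has the same law under $\mathcal G^+$ and $\mathcal G^-$. Given this sequence, the samples from the two groups and from the padding are independent. Hence one batch has total variation distance at most $\pi_{\min\{b,\nu\}}$, and

$$T^*\ge\frac1{4\,\pi_{\min\{b,\nu\}}}.\tag{3}$$

**Proof of Theorem 3(a).** Take $A=b\beta$, which satisfies (1). By Lemma C.1 and Theorem 1, $\mathcal G^+$ and $\mathcal G^-$ have the same batch law. ∎

### C.2 Proof of Theorem 2(a)

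**Lemma C.2** (Repeated sampling). *If $\beta\le d/2$ and $2j\beta(W/N)^2\le e^{-3}A$, then $\sigma_j\le(d+1)^je^{-A}$.*

**Lemma C.3** (Large batches reduce to small ones). *Suppose that each of two families of size $\nu\le n$ satisfies $\chi^2(K_i\|\Pi_1)\le e^{-3}$ for all $i$, with its own average $\Pi_1$. Then $\pi_b\le n^{3J}\pi_J+2e^{-J}$ for $1\le J\le b\le\nu$.*

**Lemma C.4.** *If $\beta\le d/2$ and $W/N\le252/(\ell^3\sqrt\beta)$, then both groups satisfy the hypothesis of Lemma C.3.*

**Proof of Theorem 2(a).** We may assume $H^{k/(k+2)}>\ell^{15}$. Set

$$A=\lfloor\ell^{-12}H^{k/(k+2)}\rfloor,\qquad J=\lfloor A/(8\ell^2)\rfloor.$$

Then $A/(16\ell^2)\le J\le A/(8\ln n)$ and

$$A^{1+2/k}\le\ell^{-12}H.\tag{4}$$

Since $H\le2/\alpha\le2d$, condition (1) holds and $J\le\nu$. If $j\le J$ satisfies the hypothesis of Lemma C.2, then Lemma B.1 and $4(d+1)\le n$ give

$$\pi_j\le n^{2J}e^{-A}.\tag{5}$$

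Recall that $b^*=1/(\alpha\sqrt\beta)$ and $H=b^{*2}/b+b^*$.

*Case 1: $b\le J$.* Here $b\le\ell^{-12}H$. This forces $b\le b^*$, because otherwise $H<2b$. Hence $H\le2b^{*2}/b$. By (2) and (4),

$$2b\beta(W/N)^2=O(\ell^4)\,A\cdot\frac{b\,A^{1+2/k}}{b^{*2}}=O(\ell^{-8})\,A.$$

So (5) applies with $j=b$ and gives $\pi_b\le e^{-J}$.

*Case 2: $b>J$.* Now (4) gives $A^{1+2/k}\le\ell^{-12}(16\ell^2b^{*2}/A+b^*)$. Whichever summand is larger, it follows that $A^{1+1/k}\le6b^*/\ell^5$. By (2), $W/N\le252/(\ell^3\sqrt\beta)$. So (5) applies with $j=J$, and Lemmas C.3 and C.4 give

$$\pi_{\min\{b,\nu\}}\le n^{5J}e^{-A}+2e^{-J}\le3e^{-J}.$$

In both cases (3) yields $\ln T^*\ge J-3$. Since $J\ge H^{k/(k+2)}/(32\ell^{14})$, the claim follows. ∎

## D Proof of the Upper Bound

**Proof of Theorem 2(b).** We show that any training set whose batch law is close to the true one yields a correct classifier.

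*Step 1: A kernel classifier.* Define

$$\Phi_{\mathcal G}(\mathbf x)=\sum_iy_i\exp\Big(-\frac{2\ln n}{\alpha^2d^2}\|\mathbf x-\mathbf x_i\|^2\Big),\qquad\Psi_{\mathcal G}(\boldsymbol\omega)=\sum_iy_ie^{\mathrm i\langle\boldsymbol\omega,\mathbf x_i\rangle/d}.$$

If $\mathcal G$ is $\alpha$-separated, then $y_i\Phi_{\mathcal G}(\mathbf x_i)\ge1-1/n$ for all $i$. For $\boldsymbol\omega\sim\mathcal N(0,4\alpha^{-2}\ln n\cdot I_r)$,

$$\Phi_{\mathcal G}(\mathbf x)=\mathbb E\big[e^{-\mathrm i\langle\boldsymbol\omega,\mathbf x\rangle/d}\Psi_{\mathcal G}(\boldsymbol\omega)\big].$$

With $B=6\alpha^{-1}\ln n$, a union bound gives $\Pr(\|\boldsymbol\omega\|_\infty>B)\le2n^{-3}$.

*Step 2: Estimating $\Psi$ from repeated records.* Let $j=\min\{b,\lceil4B/\sqrt\beta\rceil\}$ and $t=j\beta$. By hypothesis $t\ge4B\ge24\ln n$.

One record simulates $\beta$ neighbors drawn with replacement. To see this, draw $\beta$ independent uniform indices from $[d]$, and assign the sampled features, in random order, to the distinct indices. Thus $j$ records of a node give the features $\xi_1,\dots,\xi_t$ of $t$ independent uniform neighbors.

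Fix $\boldsymbol\omega$ with $\|\boldsymbol\omega\|_\infty\le B$. Draw $L\sim\mathrm{Poisson}(t/4)$ and put

$$Y=y\,\mathbf 1\{L\le t\}\prod_{q=1}^L\big(1+4\mathrm i\,\omega_{\xi_q}/t\big).$$

Each factor has squared modulus at most $1+16B^2/t^2\le2$, so $|Y|\le e^{8B^2/t}$. Without the truncation, the mean of $Y$ given the node would be $ye^{\mathrm i\langle\boldsymbol\omega,\mathbf x\rangle/d}$. The truncation changes this mean by at most

$$\mathbb E\big[2^{L/2}\mathbf 1\{L>t\}\big]\le2^{-t/2}\,\mathbb E\,2^L=2^{-t/2}e^{t/4}\le e^{-t/11}\le n^{-2}.$$

Let $\eta=(4n)^{-j-1}e^{-8B^2/t}$, and suppose the batch laws of $\mathcal G$ and $\mathcal G'$ are within $\ell_1$ distance $\eta$. Lemma B.1 gives $\sigma_j\le(4n)^j\eta$. Hence

$$|\Psi_{\mathcal G}(\boldsymbol\omega)-\Psi_{\mathcal G'}(\boldsymbol\omega)|\le ne^{8B^2/t}\sigma_j+\frac2n\le\frac14+\frac2n.$$

Averaging over $\boldsymbol\omega$ gives $|\Phi_{\mathcal G}-\Phi_{\mathcal G'}|\le\frac14+\frac2n+\frac4{n^2}<\frac12$ everywhere. So $\operatorname{sign}\Phi_{\mathcal G'}$ classifies all of $\mathcal G$ correctly.

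*Step 3: Maximum likelihood.* Let $\mathcal G'$ maximize the likelihood among the at most $(2r^d)^n$ training sets. A batch law at $\ell_1$ distance more than $\eta$ from the true one has Hellinger affinity at most $e^{-\eta^2/8}$ with it. By Markov's inequality, its likelihood reaches the true likelihood with probability at most $e^{-T\eta^2/8}$. Thus $T=O(nd\,\eta^{-2}\ln n)$ batches give accuracy one with probability at least $3/4$.

Finally, $\ln T=O(j\ln n+B^2/t)$, where $j\le4B/\sqrt\beta+1$ and $B^2/t\le B^2/(b\beta)+B/\sqrt\beta$. This is $O((H+1)\ln^2n)$. ∎

## E Proof of the Dimension-Free Bound

**Lemma E.1.** *A nonzero function on $\{0,\dots,d\}^r$ with support of size $s$ has a nonzero marginal on some set of at most $\log_2s$ coordinates. Here a marginal is obtained by summing out the other coordinates.*

**Lemma E.2** (Local isolation). *Fix $k$ and $\epsilon\in(0,1/4)$ with $(1-4\epsilon)^2>\epsilon(k+1)$, and let $d$ be sufficiently large. Put $R=d^\epsilon$ and $\delta=d^{2\epsilon-1}$. Let $P\subseteq\{0,\dots,d\}^m$ satisfy $1\le|P|\le2d^k$ and $1\le m\le\log_2(2d^k)$. Then there are $\theta\in[0,1]^m$ and a maximizer $\mathbf x^*$ of $\langle\theta,\cdot\rangle$ on $P$ such that every other $\mathbf x\in P$ satisfies*

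$$\|\mathbf x-\mathbf x^*\|>R\qquad\text{or}\qquad\langle\theta,\mathbf x^*-\mathbf x\rangle>\delta.$$

**Proof of Theorem 4.** At $\epsilon=1/(k+9)$ we have $(1-4\epsilon)^2>1-8\epsilon=\epsilon(k+1)$. Fix a slightly larger $\epsilon$ that still satisfies the hypothesis of Lemma E.2.

Taking a marginal preserves integrality and strength, and does not increase the size. By Lemma E.1 we may therefore assume that the design $c$ has $m\le\log_2(2d^k)$ coordinates. We have $m\ge1$ because $\sum c=0$. Apply Lemma E.2 to the support $P$ of $c$.

For $0<a<M$, let $\mathrm T_j$ be the Chebyshev polynomial and put

$$q_{a,M}(t)=\mathrm T_j\Big(\frac{M+a-2t}{M-a}\Big)\Big/\,\mathrm T_j\Big(\frac{M+a}{M-a}\Big).$$

Then $q_{a,M}(0)=1$ and $|q_{a,M}|\le1$ on $[0,M]$. For some $j=O_k(\ell\sqrt{M/a})$, we also have $|q_{a,M}|\le1/(4d^k)$ on $[a,M]$. Define

$$q(\mathbf x)=q_{R^2,\,md^2}\big(\|\mathbf x-\mathbf x^*\|^2\big)\cdot q_{\delta,\,md}\big(\langle\theta,\mathbf x^*-\mathbf x\rangle\big).$$

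This polynomial equals $1$ at $\mathbf x^*$ and has modulus at most $1/(4d^k)$ on the rest of $P$. Hence $|\sum c(\mathbf x)q(\mathbf x)|\ge1/2$. Its degree is $d^{1-\epsilon+o(1)}<d^{1-1/(k+9)}$. ∎

**Proof of Theorem 3(b).** Equal batch laws would give a null design of strength $b\beta$ and size at most $2d^k$, contrary to Theorem 4. There are finitely many training sets, so maximum likelihood recovers the true one with probability at least $3/4$ from finitely many batches. ∎

## F Proofs of the Lemmas in Appendices B and C

### F.1 Proof of Lemma B.1

Encode an exchangeable signed measure $\mu$ by the polynomial $\sum\mu(z_1,\dots,z_j)X_{z_1}\cdots X_{z_j}$. The sum of the absolute values of its coefficients is $\|\mu\|_1$, and this norm is submultiplicative.

The elementary symmetric polynomials and power sums of the linear forms $K_i$ are $e_j=\binom\nu j\Pi_j$ and $p_j=\nu\Sigma_j$. They satisfy Newton's identity

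$$je_j=\sum_{t=1}^j(-1)^{t-1}e_{j-t}\,p_t.$$

Solving for $p_j$ and subtracting the identity for the second family gives

$$\sigma_j\le\nu^j\pi_j+\sum_{t=1}^{j-1}\nu^{j-t}(\pi_j+\sigma_t).$$

By induction this is at most $(4\nu)^j\pi_j\big(4^{-j}+2\sum_{i\ge1}4^{-i}\big)\le(4\nu)^j\pi_j$.

Conversely, let $\varepsilon_j=\|e_j-e_j'\|_1$, with $\varepsilon_0=0$. The same identity gives $j\varepsilon_j\le\sum_{t=1}^j(\nu\varepsilon_{j-t}+\nu^j\sigma_j)$. By induction, $\pi_j\le\varepsilon_j\le(4\nu)^j\sigma_j$. ∎

### F.2 Proof of Lemma C.1

There are at most $(A+1)^k$ monomials of degree at most $A$. The sum of one monomial over a subset of the box takes at most $D^{A+k+1}$ values. Moreover,

$$(A+1)^k(A+k+1)\log_2D\le2^k(k+2)\,2\ell\,A^{k+1}<(6\ell)^kA^{k+1}\le D^k.$$

So two of the $2^{D^k}$ subsets have the same sums for all these monomials. Remove their intersection. ∎

### F.3 Proof of Lemma C.2

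First suppose that each neighbor is kept independently with probability $p=\beta/d\le1/2$. The count of feature $2k+1$ is then independent of the other counts and has the same law for every node, so we ignore it.

For each of the $j$ records and each feature $a\le2k$, create a block of $N$ slots. There are at most $jd$ slots. Under a reference measure they hold independent Bernoulli$(p)$ bits $w_s$. Put $\phi_s=(w_s-p)/\sqrt{p(1-p)}$, so that the products $\phi_I=\prod_{s\in I}\phi_s$ are orthonormal.

To simulate a node $\mathbf u$, force a uniformly random set of $N-x_a(\mathbf u)$ slots to zero in each block, independently across blocks. The block sums then have the required binomial laws. If $Z$ is the set of forced slots, the density of the bits with respect to the reference measure is

$$\mathbb E\prod_{s\in Z}\frac{1-w_s}{1-p}=\sum_I\Big(-\sqrt{\tfrac p{1-p}}\Big)^{|I|}\Pr(I\subseteq Z)\,\phi_I.$$

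The probability $\Pr(I\subseteq Z)$ is a product of factors $(N-x_a(\mathbf u))_t/(N)_t$. It is a polynomial of degree at most $|I|$ in $\mathbf u$, with values in $[0,(W/N)^{|I|}]$.

Average the density over $P^+$ and over $P^-$. The coefficients with $|I|\le A$ agree. With $\lambda=2j\beta(W/N)^2\le e^{-3}A$, the squared $L^2$ distance of the two averages is at most

$$\sum_{t>A}\frac{(jd)^t}{t!}(2p)^t(W/N)^{2t}=\sum_{t>A}\frac{\lambda^t}{t!}\le\sum_{t>A}e^{-2t}\le e^{-2A}.$$

So their $\ell_1$ distance is at most $e^{-A}$.

Finally, condition on all $j$ samples having size exactly $\beta$. This recovers uniform $\beta$-subsets. The event has the same probability for every node, and this probability is at least $(d+1)^{-j}$ because $\beta$ is a mode of $\mathrm{Bin}(d,p)$. ∎

### F.4 Proof of Lemma C.3

Fix one family and put $f_i=K_i/\Pi_1-1\in L^2(\Pi_1)$. Each $f_i$ has mean zero and squared norm at most $e^{-3}$, and $\sum_if_i=0$. Let $F_j$ be the average of $f_{i_1}\otimes\dots\otimes f_{i_j}$ over distinct indices. Then

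$$\frac{d\Pi_b}{d\Pi_1^{\otimes b}}(z)=\sum_{I\subseteq[b]}F_{|I|}(z_I),$$

and the summands are orthogonal.

*High orders.* Let $\zeta$ be a standard complex Gaussian vector in a real orthonormal basis of $L^2(\Pi_1)$. Put $a_i=\langle f_i,\zeta\rangle$ and $V=\sum_i|a_i|^2$. Since $F_j$ is symmetric, Wick's formula gives

$$j!\,\|F_j\|^2=\mathbb E|\langle F_j,\zeta^{\otimes j}\rangle|^2=\binom\nu j^{-2}\mathbb E|e_j(a)|^2.$$

Because $\sum a_i=0$, we have $|\prod_i(1+ta_i)|\le e^{|t|^2V/2}$ for complex $t$. Cauchy's estimate on the circle $|t|^2=j/V$ gives $|e_j(a)|^2\le(eV/j)^j$. By convexity, $\mathbb EV^j\le j!\,(\nu e^{-3})^j$. Using $\binom\nu j\ge(\nu/j)^j$, we obtain

$$\binom bj\|F_j\|^2\le\binom\nu j^{-1}\Big(\frac{\nu}{e^2j}\Big)^j\le e^{-2j}.$$

The terms with $|I|>J$ therefore contribute a signed measure of $\ell_1$ norm at most $e^{-J}$, in each family.

*Low orders.* In the terms with $|I|\le J$, expand $f_i=K_i/\Pi_1-1$. This gives a signed sum of at most $\sum_{j\le J}\binom bj2^j\le(3n)^J$ measures. Up to a permutation of coordinates, each has the form $\Pi_j\otimes\Pi_1^{\otimes(b-j)}$ with $j\le J$. The signs and permutations do not depend on the family, and corresponding terms differ by at most $b\pi_J$. The total difference is at most $n(3n)^J\pi_J\le n^{3J}\pi_J$. ∎

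### F.5 Proof of Lemma C.4

Let $p=\beta/d$, and note that $pW\le\sqrt\beta$. Call $\mathbf z$ *typical* if $|z_a-pt|\le2\ell\sqrt\beta$ for all $a\le2k$ and all $t\in[N-W,N]$. By Hoeffding's inequality for sampling without replacement, each $K_i$ gives the atypical samples mass at most $4ke^{-2\ell^2}\le4k/n^2$.

For typical $\mathbf z$ and $N-W<t\le N$,

$$\binom t{z_a}\Big/\binom{t-1}{z_a}=\frac1{1-z_a/t}=\frac{\exp(O(\ell\sqrt\beta/N))}{1-p}.$$

Here we used $p\le1/2$ and $\ell\sqrt\beta/N=o(1)$. Two histograms in a group differ by at most $kW$ unit transfers between coordinates $a$ and $k+a$, and the factors $1-p$ cancel in each transfer. Their probabilities of $\mathbf z$ are thus within a factor $\exp(O(k\ell\sqrt\beta\,W/N))=\exp(O(1/\ell))$.

So $K_i/\Pi_1=1+O(1/\ell)$ on typical samples. Since $K_i\le n\Pi_1$ everywhere,

$$\chi^2(K_i\|\Pi_1)\le O(\ell^{-2})+(n+1)\frac{4k}{n^2}\le e^{-3}.\qquad∎$$

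## G Proofs of the Lemmas in Appendix E

### G.1 Proof of Lemma E.1

Use induction on $r$, the case $r=0$ being trivial. If the last coordinate is constant on the support, drop it. Otherwise some value of that coordinate occurs in at least one and at most $s/2$ support points. By induction, the corresponding slice has a nonzero marginal on at most $\log_2s-1$ coordinates. Add the last coordinate to this set. ∎

### G.2 Proof of Lemma E.2

Constants in this proof depend on $k$ and $\epsilon$. In particular $m=O(\ell)$.

Suppose the lemma fails, and draw $\theta$ uniformly from $[0,1]^m$. Almost surely the maximizer $\mathbf x(\theta)$ is unique. It has a *witness*, that is, a nonzero $\mathbf v=\mathbf v(\theta)\in\mathbb Z^m$ with

$$\mathbf x(\theta)+\mathbf v\in P,\qquad\|\mathbf v\|\le R,\qquad-\delta\le\langle\theta,\mathbf v\rangle\le0.$$

We choose the lexicographically first witness.

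The proof works over a sequence of scales. Step 1 shows that at each scale the witness lies near a subspace determined by the approximate position of $\theta$. Step 2 shows that these subspaces have small total dimension, because $P$ is small. Step 3 shows that no short integer vector near all of them is almost orthogonal to $\theta$.

**Scales.** Fix an integer $S$ so large that $\gamma=(1-4\epsilon)/(S+1)$ satisfies

$$(\gamma S)^2>\epsilon(k+1).\tag{6}$$

For $1\le s\le S$, let $\rho_s$ be the largest power of two not exceeding $d^{-2\epsilon-s\gamma}$. Put $\rho_{S+1}=\delta$. Then $\rho_s/\rho_{s+1}=d^{\gamma+o(1)}$ for all $s\le S$.

Let $Q_s$ be the dyadic cube of side $\rho_s$ that contains $\theta$. Let $G_s$ be the set of points of $P$ that maximize $\langle\theta',\cdot\rangle$ for some $\theta'$ in the concentric cube $3Q_s$. Choose, as a function of $Q_s$, a subspace $U_s$ of least dimension $j_s$ such that

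$$|\langle\mathbf x-\mathbf x',\mathbf e\rangle|\le\frac{\rho_s}{\ell^3\delta}\qquad\text{for all }\mathbf x,\mathbf x'\in G_s\text{ and all unit vectors }\mathbf e\perp U_s.\tag{7}$$

**Second differences.** Define $h(\theta)=\max_{\mathbf x\in P}\langle\theta,\mathbf x\rangle$ on $\mathbb R^m$, and

$$\Delta_{\mathbf u}(\theta)=h(\theta+\mathbf u)+h(\theta-\mathbf u)-2h(\theta)\ge0.$$

For a convex function $\varphi$ on $\mathbb R$, the second difference with step $\tau$ at $t$ equals $\int(\tau-|t-t'|)_+\,d\varphi'(t')$. Integrating over $t$ gives

$$\int_a^{a'}\big(\varphi(t+\tau)+\varphi(t-\tau)-2\varphi(t)\big)\,dt\le\tau^2\operatorname*{osc}_{(a-\tau,\,a'+\tau)}\varphi'.\tag{8}$$

***Step 1: With probability $1-o(1)$, $\operatorname{dist}(\mathbf v(\theta),U_s)\le2^{-S-3}$ for all $s\le S$.***

Put $\kappa=2^{-S-3}/\sqrt m$ and $\tau=2\delta/\kappa$. For large $d$ we have $\tau\le\rho_S$. Condition on $Q_s$ and fix a unit vector $\mathbf e\perp U_s$.

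Suppose $\langle\mathbf v,\mathbf e\rangle>\kappa$. Bound $h(\theta+\tau\mathbf e)$ from below using the point $\mathbf x(\theta)+\mathbf v$, and $h(\theta-\tau\mathbf e)$ using $\mathbf x(\theta)$. This gives $\Delta_{\tau\mathbf e}(\theta)\ge\tau\kappa-\delta=\delta$. The case $\langle\mathbf v,\mathbf e\rangle<-\kappa$ is symmetric.

Apply (8) on each line parallel to $\mathbf e$. The relevant slopes are $\langle\mathbf x,\mathbf e\rangle$ with $\mathbf x\in G_s$, so (7) bounds their oscillation. The projection of $Q_s$ along $\mathbf e$ has volume at most $\sqrt m\,\rho_s^{m-1}$. Hence

$$\mathbb E[\Delta_{\tau\mathbf e}\mid Q_s]\le\frac{\sqrt m\,\tau^2}{\ell^3\delta},\qquad\Pr\big(|\langle\mathbf v,\mathbf e\rangle|>\kappa\mid Q_s\big)\le\frac{4\sqrt m}{\kappa^2\ell^3}=O(\ell^{-3/2}).$$

A union bound over an orthonormal basis of $U_s^\perp$ and over $s$ completes the step.

***Step 2: With probability $1-o(1)$, $\gamma\sum_{s\le S}j_s\le k+o(1)$.***

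Let $C\subseteq[0,1]^m$ be the convex set of directions for which $\mathbf x(\theta)$ is a maximizer. Given $C$, the point $\theta$ is uniform in $C$. By John's theorem there are a point $\mathbf o$ and a centered ellipsoid $E$ with $\mathbf o+E\subseteq C\subseteq\mathbf o+mE$. Let $w_1,\dots,w_m$ be the semi-axes of $E$.

Put $\tau_s=4m\rho_s$, and let $\mathbf e_i$ be the coordinate vectors. Each of the following holds with probability $1-o(1)$.

1. $\operatorname{vol}C\ge d^{-k}/\ell$. This is because there are at most $2d^k$ cells.
2. $\theta+\ell^{-2}E\subseteq C$. By convexity this holds on $\mathbf o+(1-\ell^{-2})(C-\mathbf o)$, which has relative volume at least $1-m/\ell^2$.
3. $\sum_i\Delta_{\tau_s\mathbf e_i}(\theta)\le\ell md\tau_s^2$ for all $s$. This follows from (8) and Markov's inequality, since the coordinate slopes of $h$ lie in $[0,d]$.

Assume all three. The function $\tilde h(\mathbf u)=h(\theta+\mathbf u)-\langle\theta+\mathbf u,\mathbf x(\theta)\rangle$ is convex and nonnegative, and

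$$\tilde h(\tau_s\mathbf e_i)+\tilde h(-\tau_s\mathbf e_i)=\Delta_{\tau_s\mathbf e_i}(\theta).$$

By item 3, $\tilde h\le\ell md\tau_s^2$ on the $\ell_1$ ball of radius $\tau_s$.

Let $\mathbf x\in G_s$ be a maximizer at $\theta+\mathbf u\in3Q_s$, and put $\mathbf g=\mathbf x-\mathbf x(\theta)$. Then $\|2\mathbf u\|_1\le\tau_s$ and $\langle\theta+\mathbf u,\mathbf g\rangle\ge0$. Therefore

$$-\langle\theta,\mathbf g\rangle\le\langle\theta+2\mathbf u,\mathbf g\rangle\le\tilde h(2\mathbf u)\le16\ell m^3d\rho_s^2.$$

By item 2, $\langle\theta\pm\mathbf u',\mathbf g\rangle\le0$ for all $\mathbf u'\in\ell^{-2}E$. Hence $|\langle\mathbf u',\mathbf g\rangle|\le16\ell m^3d\rho_s^2$ for all such $\mathbf u'$.

Define

$$t_s=32\,\ell^6m^3d\,\delta\rho_s=d^{-s\gamma+o(1)}.$$

If a unit vector $\mathbf e$ lies in the span of the axes with $w_i>t_s$, then $\ell^{-2}t_s\mathbf e\in\ell^{-2}E$. It follows that $|\langle\mathbf e,\mathbf g\rangle|\le\rho_s/(2\ell^3\delta)$. So the span of the remaining axes satisfies (7), and

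$$j_s\le\#\{i:w_i\le t_s\}.\tag{9}$$

Let $I=\{i:w_i\le t_1\}$. By the Cauchy–Binet formula, the matrix whose rows are the corresponding unit axes has a maximal minor of modulus at least $m^{-|I|/2}$. Fix the coordinates outside this minor and integrate over those inside it. Since $C\subseteq[0,1]^m\cap(\mathbf o+mE)$, we obtain

$$\operatorname{vol}C\le\prod_{i\in I}2m^{3/2}w_i.$$

If $s(i)$ is the largest $s\le S$ with $w_i\le t_s$, then the $i$-th factor is at most $d^{-s(i)(\gamma-o(1))}$. By (9), $\sum_{i\in I}s(i)\ge\sum_sj_s$. Comparing with item 1 completes the step.

***Step 3: The shortest admissible vector grows from scale to scale.***

Define $R_1=1/2$ and

$$R_{s+1}=R_s\max\Big\{1,\ \frac15\Big(\frac{\rho_s}{\ell^2\rho_{s+1}}\Big)^{1/(j_s+1)}\Big\}.$$

For $s\le S+1$, let $\mathcal E_s$ be the event that no nonzero $\mathbf v\in\mathbb Z^m$ satisfies

$$\|\mathbf v\|\le R_s,\qquad|\langle\theta,\mathbf v\rangle|\le\rho_s,\qquad\operatorname{dist}(\mathbf v,U_t)\le2^{-s-2}\ \text{ for all }t<s.$$

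The event $\mathcal E_1$ always holds. We claim that $\Pr(\mathcal E_s\setminus\mathcal E_{s+1})\le16m/\ell^2=o(1)$.

Condition on $Q_s$, which determines $U_1,\dots,U_s$, $R_s$ and $R_{s+1}$. If $R_{s+1}=R_s$, then $\mathcal E_s$ implies $\mathcal E_{s+1}$. Otherwise, split $Q_s$ into dyadic cubes of side $\rho'$, where

$$\frac{\rho_s}{8\sqrt m\,R_{s+1}}<\rho'\le\frac{\rho_s}{4\sqrt m\,R_{s+1}}.$$

Fix such a cube $Q'$ that contains a point $\theta_0$ of $\mathcal E_s$. Let $\mathcal V$ be the set of integer vectors $\mathbf v$, including zero, such that

- $\|\mathbf v\|\le R_{s+1}$,
- $\operatorname{dist}(\mathbf v,U_t)\le2^{-s-3}$ for all $t\le s$, and
- $|\langle\theta',\mathbf v\rangle|\le\rho_{s+1}$ for some $\theta'\in Q'$.

Every $\mathbf v\in\mathcal V$ has $|\langle\theta_0,\mathbf v\rangle|\le\rho_{s+1}+\rho_s/4\le\rho_s/2$. Applying $\mathcal E_s$ at $\theta_0$ to differences shows that distinct members of $\mathcal V$ are more than $R_s$ apart. Their projections onto $U_s$ are more than $R_s-1/8\ge R_s/2$ apart. A volume comparison in $U_s$ gives

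$$|\mathcal V|\le(5R_{s+1}/R_s)^{j_s}.$$

Each nonzero $\mathbf v\in\mathcal V$ has norm greater than $R_s$, and so has a coordinate of modulus greater than $R_s/\sqrt m$. Therefore

$$\Pr\big(|\langle\theta,\mathbf v\rangle|\le\rho_{s+1}\mid\theta\in Q'\big)\le\frac{2\sqrt m\,\rho_{s+1}}{R_s\rho'}\le16m\,\frac{\rho_{s+1}}{\rho_s}\cdot\frac{R_{s+1}}{R_s}.$$

Any vector that violates $\mathcal E_{s+1}$ at a point of $Q'$ belongs to $\mathcal V$. So the conditional probability of a violation is at most

$$16m\,\frac{\rho_{s+1}}{\rho_s}\Big(\frac{5R_{s+1}}{R_s}\Big)^{j_s+1}=\frac{16m}{\ell^2}.$$

This proves the claim. Hence $\mathcal E_{S+1}$ holds with probability $1-o(1)$.

**Completing the proof.** Choose $\theta$ for which the conclusions of all three steps hold. By Step 1 and $\mathcal E_{S+1}$, its witness satisfies $\|\mathbf v(\theta)\|>R_{S+1}$. By the Cauchy–Schwarz inequality, Step 2 and $\gamma S\le1$,

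$$\frac{\ln R_{S+1}}{\ln d}\ge\gamma\sum_{s=1}^S\frac1{j_s+1}-o(1)\ge\frac{(\gamma S)^2}{\gamma\sum_s(j_s+1)}-o(1)\ge\frac{(\gamma S)^2}{k+1}-o(1).$$

By (6), this exceeds $\epsilon$ for large $d$. Thus $\|\mathbf v(\theta)\|>R$, which contradicts the definition of a witness. ∎
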